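\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Estimating Sparse Pauli Noise in Polynomial Time\\ at Inverse-Polylogarithmic Error per Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a large quantum device, almost every shot contains errors, both in the gates and in state preparation and measurement (SPAM). Only the error probability of each single qubit is small. We show that sparse Pauli noise can be learned efficiently in this regime. Consider an $n$-qubit Pauli channel that has at most $s$ nonzero error rates, or a Pauli--Lindblad generator with at most $s$ terms, with unknown support and arbitrary weights. Fix $\alpha>0$. Assume that single-qubit gates are perfect and that the SPAM error probability of each qubit is at most $c_\alpha/\log^{1+\alpha}s$. In the generator case, assume the same bound on the total rate of the terms acting on each qubit. Then all rates can be estimated to $1$-norm error $\epsilon$ in time $\mathrm{poly}(n,s,1/\epsilon)$, using single-qubit gates and at most one application of the channel per shot. The SPAM errors may be unknown and arbitrarily correlated. The SPAM condition is nearly optimal: at error probability $1/(2\lceil\log_2s\rceil)$, no amount of data identifies the channel with single-qubit control. The main tool is an interpolation theorem. Any one of $N$ bit strings can be separated from the others by a polynomial of degree $O_\alpha(\log^{1+\alpha}N)$ that is bounded by $N^{O_\alpha(1)}$ on the whole cube.
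\end{abstract}

\maketitle

\section{Introduction}

A Pauli channel on $n$ qubits has $4^n$ error rates, so a scalable estimate of all of them needs some structure. Sparsity is an attractive choice, because it does not require us to guess which qubits interact. Harper, Yu and Flammia~\cite{HYF} showed how to recover an $s$-sparse channel from $O(sn)$ noisy eigenvalues by subsampling and peeling. Their aim was to find unexpected many-body errors in large devices, independently of errors in state preparation and measurement (SPAM). Their theorem assumes a random support and a Gaussian eigenvalue oracle. They asked for guarantees with arbitrary support, realistic estimation noise and shallow circuits, and for a method that works on very large devices.

Two things change on a large device. First, the error distribution is no longer sparse. If each qubit fails with probability $g$, a typical shot has about $gn$ errors, and the probability is spread over exponentially many Paulis in $gn$. What can remain sparse is the list of independent fault mechanisms, that is, the logarithm of the channel. This is the sparse Pauli--Lindblad model~\cite{vdB}, and its analogue for syndrome data is the detector error model~\cite{BKY}. Second, most eigenvalues can no longer be measured. The signal from a typical Pauli is of size $e^{-\Theta(gn)}$, and SPAM errors alone are enough to cause this. Guarantees that need the eigenvalues and SPAM coefficients of every weight to exceed a constant~\cite{FW} then cease to apply.

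Existing methods handle parts of this problem. Bounds on the error per qubit suffice when the noise is local or quasi-local~\cite{vdB,RF,CZJF,Mobus}. Sparse Lindbladians of arbitrary weight can be learned from evolutions whose duration is about the inverse of the total strength, with calibrated product SPAM~\cite{Iva,ZG}. Those results also cover non-Pauli terms, but the duration of a layer of gates cannot be shortened at will. The effect of unknown SPAM on what is identifiable is studied in Refs.~\cite{FST,XLC}.

For the error rates themselves, product states suffice in the absence of SPAM errors~\cite{FO}. Known depolarizing SPAM can be tolerated for general channels at cost $\exp(O(n^{1/3}))$~\cite{OS}. Both results use population recovery~\cite{DRWY}. For $s$-sparse populations, the complexity of that problem was reduced from $s^{O(\log s)}$~\cite{WY} to $s^{O(\log\log s)}$~\cite{LZ} and then to a polynomial~\cite{DST}. The last result allows a constant noise rate, but it uses independent bit flips of known rate. We know of no earlier polynomial bound that allows faults of unbounded weight against an extensive background that is itself unknown and correlated.

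\subsection{Main Results}

We give such a bound. Let $g$ bound the SPAM error probability of each qubit. For a sparse generator, let it also bound the total rate of the terms that act on each qubit. Theorem~\ref{thm:main} states that, for every integer $J\ge1$, the condition
\begin{equation}\label{eq:rate}
 g\le \frac{c}{J^2(\log_2 s)^{1+2/J}}
\end{equation}
allows all rates to be recovered to $1$-norm error $\epsilon$ in time $(ns^J/\epsilon)^{O(1)}$. Here $c$ is an absolute constant, and single-qubit gates are assumed perfect. There is no condition on the support, on the weight of a term, on the number of terms per qubit, on the smallest rate, or on correlations in the SPAM errors. For $s=\mathrm{poly}(n)$ and fixed $J$, a typical shot may contain $n/\mathrm{polylog}(n)$ errors. The same algorithm learns detector error models under the corresponding bound on the firing probability of each detector (Corollary~\ref{cor:dem}).

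We then show that the SPAM condition is nearly the right one. With single-qubit control, sparse channels are identifiable below $g=(1+o(1))/(2\log_2s)$ and not above it (Theorem~\ref{thm:threshold}). For fixed $J$, Eq.~\eqref{eq:rate} is within a factor $O(\log^{2/J}s)$ of this threshold.

The algorithm rests on Theorem~\ref{thm:interp}, which constructs interpolating polynomials of low degree that are bounded on the entire cube. We use these in place of the peeling decoder. Boundedness is what allows unknown correlated noise to be removed from them.

These are asymptotic results. The degree of the polynomial running time is large, the constant $c$ is small, and we report no numerical tests. Constant $g$ is not covered.

Section~\ref{sec:notation} fixes notation and Sec.~\ref{sec:overview} explains the method informally. The guarantees are stated in Sec.~\ref{sec:guarantee}. We specify the algorithm in Sec.~\ref{sec:algorithm}, prove the guarantees in Sec.~\ref{sec:proof}, and prove the interpolation theorem in Sec.~\ref{sec:interp}. Section~\ref{sec:conclusion} lists open problems.

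\section{Notation and Background}\label{sec:notation}

We label Pauli operators $P_a$, modulo phase, by $a\in\F^{2n}$. A Pauli channel is $\mathcal E(\rho)=\sum_ap_aP_a\rho P_a$. Its eigenvalues are $\lambda_b=\sum_a(-1)^{\langle a,b\rangle}p_a$, where $\langle\cdot,\cdot\rangle$ is the symplectic product. We write $*$ for convolution, $\exp_*$ for the convolution exponential, and $e_x$ for the point mass at $x$. There are two notions of sparsity.
\begin{itemize}
\item \textit{Sparse rates (model R).} At most $s$ of the $p_a$ are nonzero. We set $\nu=p$.
\item \textit{Sparse generator (model G).} We have $\mathcal E=\exp\sum_{a\neq0}\gamma_a(P_a\cdot P_a-\mathrm{id})$, where $\gamma_a\ge0$ and at most $s$ of the $\gamma_a$ are nonzero. We set $\nu=\sum_{a\ne0}\gamma_a(e_a-e_0)$, so that $p=\exp_*\nu$.
\end{itemize}
In both models the goal is to learn $\nu$. It is nonnegative away from $0$, and its total mass is known to be $1$ or $0$. An estimate with $1$-norm error $\epsilon$ gives the channel to diamond distance $O(\epsilon)$, once negative rates are set to zero and the total mass is restored.

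A \textit{local basis} is a string $B\in\{X,Y,Z\}^n$. Let $a^B\in\F^n$ mark the qubits $i$ on which $P_a$ anticommutes with $B_i$. The map $a\mapsto a^B$ is linear, and we write $p^B$ and $\nu^B$ for the images of $p$ and $\nu$ under it. The Hamming weight of $y$ is $|y|$.

The device prepares an unknown state $\rho_0$ in place of $|0^n\rangle$. It measures an unknown POVM $\{F_y\}$ in place of the computational basis. Let $C_B$ be a product of single-qubit Cliffords taking $Z_i$ to $B_i$. In a shot with setting $(B,m)$, where $m\in\{0,1\}$, we draw uniform $u,v\in\F^n$ and apply
\[
 Z^u,\quad C_B,\quad \mathcal E^m,\quad C_B^\dagger,\quad X^v
\]
to $\rho_0$, in this order. We then measure, obtain $y$, and record $y+v$. This is the usual Pauli twirl of the SPAM errors~\cite{FW}.

\begin{lemma}[Observation model]\label{lem:obs}
There is a distribution $S$ on $\F^n$ such that the record has distribution $S$ when $m=0$, and $S*p^B$ when $m=1$.
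\end{lemma}
\begin{proof}
The random $Z^u$ turns $\rho_0$ into a basis state $|x\rangle$ drawn from $S_1(x)=\langle x|\rho_0|x\rangle$. The error $P_a$ shifts this state by $a^B$. If the state before $X^v$ is $|x'\rangle$, the record equals $x'+e$ with probability $S_2(e)=2^{-n}\sum_w\langle w|F_{w+e}|w\rangle$, which does not depend on $x'$. Take $S=S_1*S_2$.
\end{proof}

We say that a distribution on $\F^n$ has \textit{marginals at most $g$} if each bit equals $1$ with probability at most $g$. Running times count arithmetic operations on real numbers. Real powers and eigendecompositions are treated as polynomial-time primitives.

\section{Algorithm Overview}\label{sec:overview}

\paragraph*{Step 1---Binning.}
As in Ref.~\cite{HYF}, each stabilizer basis sorts the Pauli errors into bins. We use local bases only, and learn the sparse vector $\nu^B$ separately for each of them. A few lines of linear algebra then combine the answers. The rest of the work concerns a single basis and is classical.

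\paragraph*{Step 2---Isolating.}
Suppose that we have a list of $N$ candidate bins. The list can be ordered so that each candidate differs from all later ones on a set of at most $\log_2N$ bits~\cite{WY}. The marginals on these sets form a triangular system, which can be solved by peeling. However, back-substitution amplifies errors, and the bound of Ref.~\cite{WY} on the amplification is $N^{O(\log N)}$. We instead alternate the triangular tests with linear maps of norm at most one. This produces, for each candidate $x$, a function $q_x$ that equals $1$ at $x$ and $0$ at the other candidates. It has low degree and is polynomially bounded on all of $\F^n$.

\paragraph*{Step 3---Removing the noise.}
A bounded function of low degree changes little, on average, under any noise with small marginals. This holds even if the noise flips many bits in every shot. On such functions, the noise therefore acts as an operator close to the identity, and its inverse and logarithm are given by rapidly converging series. Each term of these series can be estimated by adding a few measurement records modulo two. No model of the noise is needed.

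\paragraph*{Step 4---Finding the candidates.}
We build the list one bit at a time, as in population recovery~\cite{DRWY}. Discarded small rates could corrupt later estimates, so we do not prune by the estimated rates. We use the rank of a positive semidefinite moment matrix, as in subspace methods for spectral estimation~\cite{Schmidt}. This keeps the list short and never loses a large rate.

\section{Recovery guarantee}\label{sec:guarantee}

\begin{assumption}\label{ass}\rm
Let $s\ge2$ and $g\geq0$.
\begin{itemize}
\item[\bf A1] \textit{(Sparsity.)} The channel belongs to model R or model G with sparsity at most $s$. The model and $s$ are known.
\item[\bf A2] \textit{(Control.)} Single-qubit Clifford gates are perfect. Shots are independent and use the same $\rho_0$, $\mathcal E$ and $\{F_y\}$.
\item[\bf A3] \textit{(Error per qubit.)} The distribution $S$ has marginals at most $g$. In model G, the terms that act nontrivially on any given qubit also have total rate at most $g$.
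\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $J\ge1$ be an integer and $\epsilon,\delta\in(0,1)$. Suppose that Assumptions~\ref{ass} hold with $g$ obeying Eq.~\eqref{eq:rate}. Then there is an algorithm that, with probability at least $1-\delta$, outputs $\hat\nu$ with $\|\hat\nu-\nu\|_1\le\epsilon$. It uses $O(s^4\log(s/\delta))$ settings $(B,m)$, all chosen in advance. The number of shots and the running time are
\[
 \bigl(n\,s^J\epsilon^{-1}\log(2/\delta)\bigr)^{O(1)} .
\]
\end{theorem}

Taking $J=\lceil2/\alpha\rceil$ gives the statement in the abstract. The proof also applies to syndrome data. A \textit{detector error model} is a list of independent events, each of which flips a fixed nonempty set of detector bits with probability less than $1/2$.

\begin{corollary}\label{cor:dem}
Let $g$ obey Eq.~\eqref{eq:rate}. Consider a detector error model with $n$ detectors and at most $s$ events, in which each detector fires with probability at most $g/2$. Its events and their probabilities can be learned to $1$-norm error $\epsilon$ from independent detector records, with the sample and time bounds of Theorem~\ref{thm:main}.
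\end{corollary}

The next theorem locates the largest SPAM rate at which any method using single-qubit control can work.

\begin{theorem}\label{thm:threshold}
The following hold in each of the two models.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass} with $g<1/(2\log_2(2s+1))$, the outcome distributions of the settings $(B,m)$ determine $\nu$.
\item[(b)] Let $s\ge3$, $k=\lceil\log_2s\rceil$, $n\ge k$ and $g=1/(2k)$. There are a noisy readout and two channels obeying Assumptions~\ref{ass} with $\|\nu_+-\nu_-\|_1=2/k$ that cannot be distinguished. They give the same outcome distribution for every input state and every sequence of channel uses and single-qubit unitaries that ends with this readout.
\end{enumerate}
\end{theorem}

Some comments on the assumptions are in order. The SPAM part of A3 can be checked directly, by counting how often each bit is wrong when $m=0$. In model R nothing is assumed about the strength of the channel. In model G, if the rate per qubit is at most $g/m$ for an integer $m$, we can apply the theorem to $\mathcal E^m$ and obtain error $\epsilon/m$. Theorem~\ref{thm:threshold} shows that the bound on SPAM is nearly necessary. It does not show this for the bound on the generator. Finally, A2 describes the noise of an idle or twirled identity layer. We do not address the gauge freedom that arises for entangling gates~\cite{CZJF}.

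\section{Provable Recovery Algorithm}\label{sec:algorithm}

This section solves the problem for one basis. We are given samples from $S$ and from $S*\pi$, where $S$ has marginals at most $g$. The distribution $\pi$ is determined by a nonnegative measure $\mu$ on $\F^n\setminus\{0\}$ with at most $s$ atoms:
\begin{equation}\label{eq:classical}
 \pi=\begin{cases} e_0+\sum_x\mu(x)(e_x-e_0)&\text{in model R},\\[2pt] \exp_*\sum_x\mu(x)(e_x-e_0)&\text{in model G}.\end{cases}
\end{equation}
In model G we also have $\mu\{x:x_i=1\}\le g$ for every $i$. It follows that $\pi$ has marginals at most $g$, and $S*\pi$ has marginals at most $2g$. We write $\mu(\phi)=\sum_x\mu(x)\phi(x)$.

\subsection{Test functions}

\begin{definition}[Programs]\label{def:program}
Fix an integer $D\ge1$. A \emph{query} is a map $\Omega$ from $\F^n$ to real diagonal matrices, in which each diagonal entry takes values in $[-1,1]$ and depends on at most $D$ bits. Different entries may depend on different bits. A \emph{program of depth $d$} is a function
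\[
 M_0\,\Omega_1(y)\,M_1\cdots\Omega_d(y)\,M_d ,
\]
where the $\Omega_l$ are queries and the $M_l$ are constant real matrices of compatible sizes. Its \emph{cost} is the product $\prod_l\|M_l\|$ of operator norms. For $\phi:\F^n\to\mathbb R$, let $\|\phi\|_{(d)}$ be the infimum of the total cost over all expressions of $\phi$ as a finite sum of scalar programs of depth $d$.
\end{definition}

This is a completely bounded norm of the kind used in quantum query complexity~\cite{ABP}. Here the programs are evaluated classically, on measurement records. The definition gives
\[
 \max_y|\phi(y)|\le\|\phi\|_{(d)},\qquad \|\phi\|_{(d+1)}\le\|\phi\|_{(d)},\qquad \|\phi\phi'\|_{(d+d')}\le\|\phi\|_{(d)}\|\phi'\|_{(d')} .
\]
The functions of finite norm are the polynomials of degree at most $Dd$. They are spanned by the characters $\chi_b(y)=(-1)^{b\cdot y}$ with $|b|\le Dd$.

\begin{theorem}[Bounded interpolation]\label{thm:interp}
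Let $\cX\subseteq\F^n$ have $N\ge2$ elements. Let $J\ge1$, $D\ge\log_2N$ and $R\ge30(\log_2N)^{1/J}$ be integers. For each $x\in\cX$ there is a function $q_x$ with $q_x(x)=1$, with $q_x=0$ on $\cX\setminus\{x\}$, and with
\[
 \|q_x\|_{(2JR)}\le(11N)^{4J+4}.
\]
These functions can be constructed, and evaluated at any point, in time $\mathrm{poly}(n,N,J,R)$.
\end{theorem}

In particular, $q_x$ can be taken to have degree $O(J\log^{1+1/J}N)$ and absolute value at most $N^{O(J)}$ on the whole cube. The proof is in Sec.~\ref{sec:interp}. From now on we fix
\begin{equation}\label{eq:params}
 D=\lceil\log_25s\rceil,\qquad R=\lceil30D^{1/J}\rceil,\qquad d=4JR,\qquad \Lambda_*=(55s)^{4J+4}.
\end{equation}
We have $D\le5\log_2s$ and $R\le155(\log_2s)^{1/J}$. Hence Eq.~\eqref{eq:rate} with $c=10^{-8}$ implies
\begin{equation}\label{eq:small}
 8gDd^2\le1 .
\end{equation}

\subsection{Removing unknown noise}

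For a distribution $Q$ on $\F^n$, let $(T_Q\phi)(y)=\E_{a\sim Q}\,\phi(y+a)$. The next lemma is a form of the hybrid argument~\cite{BBBV}. It is related to the quadratic bound on fractional block sensitivity in terms of degree~\cite{KT}.

\begin{lemma}\label{lem:contract}
If $Q$ has marginals at most $h$, then $\|(T_Q-I)\phi\|_{(d)}\le2hDd^2\,\|\phi\|_{(d)}$.
\end{lemma}
\begin{proof}
It suffices to treat one program $\phi$ of cost $1$. Put $\Theta_l^a(y)=\Omega_l(y+a)-\Omega_l(y)$. Let $\Pi_l^a$ be the constant diagonal projector onto those entries of $\Omega_l$ whose bits meet the support of $a$. Then $\Theta_l^a=\Pi_l^a\Theta_l^a=\Theta_l^a\Pi_l^a$, and a union bound gives $\E_a\Pi_l^a\preceq hD\,I$.

Expand $\phi(y+a)-\phi(y)$ by writing $\Omega_l(y+a)=\Omega_l(y)+\Theta_l^a(y)$. Group the terms by the first position $l$ and the last position $l'$ at which a factor $\Theta$ appears. Outside $[l,l']$ the program is unchanged.

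If $l=l'$, averaging over $a$ replaces $\Omega_l$ by $\E_a\Theta_l^a$. This is $2hD$ times a query, so the term has cost at most $2hD$.

If $l<l'$, the averaged part of the program from $l$ to $l'$ is
\[
 V_l^{T}\Bigl[\,\bigoplus_a\Theta_l^a(y)\,M_l\,\Omega_{l+1}(y+a)\cdots\Omega_{l'-1}(y+a)\,M_{l'-1}\,\Theta_{l'}^a(y)\Bigr]V_{l'} ,
\]
where $V_l$ is the block column with blocks $\sqrt{Q(a)}\,\Pi_l^a$. We have $\|V_l\|^2\le hD$. The direct sums of the $\Omega(y+a)$, and of the $\Theta^a(y)/2$, are queries. Direct sums of copies of a matrix have the same norm as that matrix. So this term is a program of depth $d$ and cost at most $4hD$.

The total cost is at most $2hDd+4hD\binom d2=2hDd^2$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Assume Eq.~\eqref{eq:small}. Let $\phi(0)=0$ and $\|\phi\|_{(d)}\le1$, and let $\tau,\delta\in(0,1)$. Then $\mu(\phi)$ can be estimated to error $\tau$, with probability $1-\delta$, from $O(\tau^{-4}\log(2/\tau)\log(2/\delta))$ samples and evaluations of $\phi$.
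\end{lemma}
\begin{proof}
By Lemma~\ref{lem:contract}, $I-T_Q$ has norm at most $1/2$ on the polynomials of degree at most $Dd$, whenever $Q$ has marginals at most $2g$. In model R we therefore have
\begin{equation}\label{eq:seriesR}
 \mu(\phi)=(T_\pi\phi)(0)=\sum_{k\ge0}\bigl(T_{S*\pi}(I-T_S)^k\phi\bigr)(0).
\end{equation}
In model G we claim that
\begin{equation}\label{eq:seriesG}
 \mu(\phi)=\sum_{k\ge1}\frac1k\Bigl[\bigl((I-T_S)^k\phi\bigr)(0)-\bigl((I-T_{S*\pi})^k\phi\bigr)(0)\Bigr].
\end{equation}
Indeed, each $\chi_b$ with $|b|\le Dd$ is an eigenvector of $T_S$ and of $T_{S*\pi}$, with eigenvalues in $[1/2,1]$. On $\chi_b$, the right side is the logarithm of the ratio of these eigenvalues, which is $\sum_x\mu(x)(\chi_b(x)-\chi_b(0))$. Linearity and $\phi(0)=0$ give the claim.

Truncate either series after $k_0=\lceil\log_2(4/\tau)\rceil$. The error is at most $2\cdot2^{-k_0}\le\tau/2$. For independent $y_1,y_2,\dots\sim Q$,
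\[
 \bigl((I-T_Q)^k\phi\bigr)(0)=\sum_{j=0}^k(-1)^j\binom kj\,\E\,\phi(y_1+\dots+y_j).
\]
The extra factor $T_{S*\pi}$ in Eq.~\eqref{eq:seriesR} adds one sample from $S*\pi$ to the argument. Thus the truncated series is the mean of a random variable of magnitude $O(2^{k_0})=O(1/\tau)$, computed from $O(k_0)$ samples. Hoeffding's inequality completes the proof.
\end{proof}

These series are a form of Richardson extrapolation~\cite{TBG}. The noise is amplified by adding records, not by running longer circuits.

\subsection{Finding the support}

Let $\tau=\epsilon/(5s^2\Lambda_*)$. All estimates below use Lemma~\ref{lem:estimate} with fresh samples, after rescaling the test function. A function of $i$ bits is applied to the first $i$ bits of a record.

\medskip
\noindent\textbf{Algorithm 1 (recovery in one basis).} Set $Y_0=\emptyset$. For $i=1,\dots,n$:
\begin{enumerate}
\item Let $\cX_i=(Y_{i-1}\cup\{0^{i-1}\})\times\F$. Construct the functions $q_x$ of Theorem~\ref{thm:interp} for $\cX_i$.
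\item Estimate $H_{xx'}=\mu(q_xq_{x'})$ to error $\tau/(40s)$ for all $x,x'\in\cX_i\setminus\{0\}$. Call the resulting symmetric matrix $\hat H$.
\item Let $\Pi$ project onto the eigenvectors of $\hat H$ with eigenvalue greater than $\tau/8$. Set $Y_i=\{x:\Pi_{xx}\ge1/2\}$. Abort if $|Y_i|>2s$.
\end{enumerate}
If $Y_n$ is empty, output $\hat\mu=0$. Otherwise construct the $q_x$ for $Y_n\cup\{0\}$. For $x\in Y_n$, let $\hat\mu(x)$ be an estimate of $\mu(q_x)$ to error $\tau$. Set $\hat\mu=0$ elsewhere.

\begin{proposition}\label{prop:classical}
Assume Eq.~\eqref{eq:small}. With probability at least $1-\delta$, Algorithm~1 returns $\hat\mu$ with at most $2s$ atoms and $\|\hat\mu-\mu\|_1\le\epsilon$. It uses $(ns^J\epsilon^{-1}\log(2/\delta))^{O(1)}$ samples and time.
\end{proposition}
\begin{proof}
Each list $\cX_i$ has at most $4s+2\le5s$ elements. Hence $\|q_x\|_{(2JR)}\le\Lambda_*$ and $\|q_xq_{x'}\|_{(d)}\le\Lambda_*^2$. These functions vanish at $0$, because $0\in\cX_i$. So Lemma~\ref{lem:estimate} applies. There are $O(ns^2)$ estimates, which gives the stated resources. By a union bound we may assume that all of them are accurate.

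Call a nonzero string of length $i$ \textit{heavy} if the atoms of $\mu$ that begin with it have total mass at least $\tau$. We show by induction that $Y_i$ contains all heavy strings of length $i$, and that $|Y_i|\le2s$.

We have $H=\sum_a\mu(a)v_av_a^T$, where $v_a=(q_x(a))_x$. Thus $H$ is positive semidefinite and has rank at most $s$. Since $\|\hat H-H\|\le\tau/8$, the projector $\Pi$ also has rank at most $s$. Then $\sum_x\Pi_{xx}\le s$, which gives $|Y_i|\le2s$.

Now let $x$ be heavy. Its prefix of length $i-1$ is heavy or zero, so $x\in\cX_i$. Every atom $a$ beginning with $x$ has $v_a=e_x$, so $H\succeq\tau e_xe_x^T$. For $v=(I-\Pi)e_x$ we have $e_x^Tv=\|v\|^2$, and therefore
\[
 \tau\|v\|^4\le v^THv\le v^T\hat Hv+\tfrac\tau8\|v\|^2\le\tfrac\tau4\|v\|^2 .
\]
Hence $\Pi_{xx}=1-\|v\|^2\ge3/4$, and $x\in Y_i$.

It follows that the mass of $\mu$ outside $Y_n$ is at most $s\tau$. For $x\in Y_n$ this gives $|\mu(q_x)-\mu(x)|\le s\tau\Lambda_*$. The total error is at most $s\tau+2s(\tau+s\tau\Lambda_*)\le\epsilon$.
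\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a basis $B$. The map $a\mapsto a^B$ is linear, so it respects convolution. By Lemma~\ref{lem:obs}, the two settings $(B,0)$ and $(B,1)$ give an instance of Eq.~\eqref{eq:classical}, with $\pi=p^B$ and with $\mu$ the restriction of $\nu^B$ to nonzero strings. Run Algorithm~1 with accuracy $\epsilon'=\epsilon/(10(2s+1)^2)$. Fill in the entry at $0$ from the known total mass. This gives $\hat\nu^B$ with $\|\hat\nu^B-\nu^B\|_1\le2\epsilon'$.

We do this for the two bases $X^n$ and $Z^n$, and for $L=O(s^4\log(s/\delta))$ independent uniformly random bases $B^{(1)},\dots,B^{(L)}$. Each run is given failure probability $\delta/(2L+4)$.

A Pauli is determined by its images in the bases $X^n$ and $Z^n$. Let $\cC$ contain those $a$ for which both images are either zero or in the support of the corresponding estimate $\hat\mu$. (The same pairing is used in Ref.~\cite{ZG}.) Then $0\in\cC$ and $|\cC|\le(2s+1)^2$. Since $\nu$ is nonnegative away from $0$, its mass outside $\cC$ is at most $2\epsilon'$.

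To estimate the rates on $\cC$ we use the kernel of Ref.~\cite{FO},
\[
 K(a)=\frac1L\sum_{t=1}^L\bigl(-\tfrac12\bigr)^{|a^{B^{(t)}}|}.
\]
We have $K(0)=1$ and $|K|\le1$. Also $\E K(a)=0$ for $a\ne0$, because a qubit on which $P_a$ acts contributes the factor $\frac13+\frac23(-\frac12)=0$. The random bases are independent of $\cC$. By Hoeffding's inequality, with probability $1-\delta/2$ we have $|K(a+a')|\le1/(2|\cC|)$ for all distinct $a,a'\in\cC$. The matrix $\mathbf K=(K(a+a'))_{a,a'\in\cC}$ then has an inverse of norm at most $2$ as an operator on $\ell_1$.

For $a\in\cC$, compute
\[
 h_a=\frac1L\sum_{t=1}^L\sum_y\hat\nu^{B^{(t)}}(y)\bigl(-\tfrac12\bigr)^{|y+a^{B^{(t)}}|}.
\]
This is within $2\epsilon'$ of $\sum_{a'}K(a+a')\nu_{a'}$, and the terms with $a'\notin\cC$ contribute at most $2\epsilon'$ to that sum. Output $\hat\nu=\mathbf K^{-1}h$ on $\cC$, and zero elsewhere. Then $\|\hat\nu-\nu\|_1\le8|\cC|\epsilon'+2\epsilon'\le\epsilon$.
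\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dem}]
An event that flips $x$ with probability $r_x$ has distribution $\exp_*[\mu(x)(e_x-e_0)]$, where $\mu(x)=-\frac12\ln(1-2r_x)$~\cite{BKY}. If detector $i$ fires with probability $f_i\le g/2$, then $\mu\{x:x_i=1\}=-\frac12\ln(1-2f_i)\le g$. Apply Proposition~\ref{prop:classical} in model G with $S=e_0$, and set negative estimates to zero. The map $\mu(x)\mapsto r_x$ is $1$-Lipschitz on $[0,\infty)$.
\end{proof}

For Theorem~\ref{thm:threshold}, and again in Sec.~\ref{sec:interp}, we need a standard halving argument~\cite{WY}.

\begin{lemma}\label{lem:halving}
Among any $N$ distinct strings of equal length, there is one that differs from all the others on a set of at most $\log_2N$ positions.
\end{lemma}
\begin{proof}
Choose a position at which the strings do not all agree. Keep the strings having the least frequent symbol that occurs there. At most half of them remain. Repeat until one is left.
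\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $P_b$ have weight $w\le\log_2(2s+1)$, and choose a basis $B$ that agrees with it on its support. The parity of the recorded bits on that support has mean at least $1-2gw>0$ when $m=0$. When $m=1$, this mean is multiplied by $\lambda_b$. So the data determine $\lambda_b$, and hence the Walsh--Hadamard coefficient of $\nu$ at $b$, which is $\lambda_b$ or $\ln\lambda_b$. They therefore determine every marginal of $\nu$ on at most $\log_2(2s+1)$ qubits. A nonzero difference $\nu-\nu'$ has at most $2s+1$ atoms. By Lemma~\ref{lem:halving}, one of its marginals of this size is nonzero.

(b) Let $U_+$ and $U_-$ be uniform on the $X$-type Paulis of even and odd weight on the first $k$ qubits. Take $\nu_\pm=e_0+(U_\pm-e_0)/k$ in model R, and $\nu_\pm=(U_\pm-e_0)/k$ in model G. The sparsity is at most $2^{k-1}+1\le s$, the rate per qubit is at most $1/(2k)$, and $\|\nu_+-\nu_-\|_1=2/k$. The two channels have the same eigenvalue on every Pauli that is trivial on at least one of the first $k$ qubits.

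Let the readout flip, with probability $1/2$, one uniformly chosen bit among the first $k$. Its marginals are at most $1/(2k)$. It multiplies the mean of a parity that contains $j$ of these bits by $1-j/k$. So every parity containing all $k$ bits has mean zero. Every other parity is an observable that is trivial on one of the first $k$ qubits. It stays so when evolved backwards through Pauli channels and single-qubit unitaries, and thus has the same mean for both channels. The means of all parities determine the outcome distribution.
\end{proof}

\section{Bounded interpolation}\label{sec:interp}

It remains to prove Theorem~\ref{thm:interp}. Put $\Lambda=(11N)^{2J+2}$. The main step is the dual statement, that every signed measure on $\cX$ is detected by a program of cost $1$.

\begin{proposition}\label{prop:witness}
Under the hypotheses of Theorem~\ref{thm:interp}, let $f:\cX\to\mathbb R$ be nonzero. In time $\mathrm{poly}(n,N,J,R)$ one can construct a scalar program $q$, of depth at most $JR$ and cost at most $1$, such that
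\[
 \Bigl|\sum_{x\in\cX}f(x)\,q(x)^2\Bigr|\ge\|f\|_1/\Lambda .
\]
\end{proposition}

We will arrange that a single point dominates the sum $\sum_x|f(x)|q(x)^2$, so that the signs of $f$ cannot cause cancellation.

\subsection{A triangular query}

Apply Lemma~\ref{lem:halving} repeatedly, removing the isolated string each time. This orders $\cX$ as $x_1,\dots,x_N$. It also gives sets $I_j$ of at most $D$ bits, such that $x_j$ differs on $I_j$ from every $x_k$ with $k>j$. Let $z_j(y)$ be $1$ if $y$ agrees with $x_j$ on $I_j$, and $0$ otherwise. Then $\Omega(y)=\diag(z_1(y),\dots,z_N(y))$ is a query. The $0/1$ matrix $W_{kj}=z_j(x_k)$ is upper triangular with unit diagonal.

Let $w_k=(|f(x_k)|/\|f\|_1)^{1/2}$. We maintain a program $u(y)$ of cost at most $1$, whose values are row vectors of length $N$. Its \textit{table} is the $N\times N$ matrix $\Psi$ with rows $\psi_k=w_ku(x_k)$. Let $M$ be a contraction, meaning $\|M\|\le1$. Two moves preserve the bound on the cost:
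\begin{itemize}
\item replacing $u$ by $uM$ changes the table to $\Psi M$ and leaves the depth unchanged;
\item replacing $u$ by $uM\Omega$ changes the table to the entrywise product $(\Psi M)\circ W$ and adds one to the depth.
\end{itemize}
Neither move increases the norm of any row.

For $r>0$, let $\|\Psi\|_r=(\sum_i\sigma_i^r)^{1/r}$, where the $\sigma_i$ are the singular values. Let $\row_r(\Psi)=(\sum_k\|\psi_k\|^r)^{1/r}$, where $\|\psi_k\|$ is the Euclidean norm. We use three standard facts~\cite{Bhatia}.
\begin{itemize}
\item[\bf F1] For $r\le2$, $\|\Psi\|_r\le\row_r(\Psi)$. This is Schur's majorization of the diagonal of $\Psi\Psi^T$ by its eigenvalues.
\item[\bf F2] For triangular $\Psi$ and any $r>0$, $\|\Psi\|_r^r\ge\sum_k|\Psi_{kk}|^r$. This is Weyl's inequality between eigenvalues and singular values.
\item[\bf F3] If $1/r=1/r'+1/2$, then $\|AA'\|_r\le\|A\|_{r'}\|A'\|_2$. This is H\"older's inequality, which holds for all positive exponents by Horn's inequality.
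\end{itemize}
For $r\le1$ and $\Psi\neq0$, define the \textit{defect}
\[
 \Delta_r(\Psi)=\ln\frac{\row_r(\Psi)}{\|\Psi\|_r}.
\]
It is nonnegative by F1, and it is zero when the rows are orthogonal. It is at most $(\ln N)/r$, since every row has norm at most $\|\Psi\|_r$. Our aim is to make $\Delta_1$ small without making $\Psi$ too small.

\subsection{Growth or rebalancing}

Either one query increases $\|\Psi\|_r$ substantially, or a change of basis makes the defect small at a slightly larger exponent.

\begin{lemma}\label{lem:dichotomy}
Let $0<r<1$, $1/r'=1/r-1/2$ and $0\le\beta\le(\ln N)/r$. For every $\Psi\ne0$ there is a contraction $M$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $\|(\Psi M)\circ W\|_r>e^\beta\|\Psi\|_r$;
\item[(b)] $\Delta_{r'}(\Psi M)\le\beta+\frac1{40}$ and $\|\Psi M\|_{r'}\ge\|\Psi\|_r/(11N)$.
\end{enumerate}
If all rows have norm at most $1$ and $\|\Psi\|_r\ge(11N)^{-J}$, then $M$ and the case that holds can be found in time $\mathrm{poly}(N,J)$.
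\end{lemma}
\begin{proof}
Put $\eta=1/100$, $\theta=\eta\|\Psi\|_r^r/N$ and $\kappa=(1-r)/(2-r)\in(0,\frac12)$. In this proof $k$ ranges over the nonzero rows. For positive weights $t=(t_k)$, define
\[
 \Gamma(t)=\Bigl(\theta^2I+\sum_kt_k^2\,\psi_k^T\psi_k\Bigr)^{1/2},\qquad \xi_k(t)=\psi_k\Gamma(t)^{-1}\psi_k^T,\qquad \Phi(t)_k=\xi_k(t)^{-\kappa}.
\]
We first find an approximate fixed point of $\Phi$, in the manner of the iteration for Lewis weights~\cite{CP}. Suppose that $t'\le e^\omega t$ entrywise, with $\omega\ge0$. Operator monotonicity of the square root gives $\Gamma(t')\preceq e^\omega\Gamma(t)$. Hence $\xi(t')\ge e^{-\omega}\xi(t)$ and $\Phi(t')\le e^{\kappa\omega}\Phi(t)$. So $\Phi$ contracts the metric $\max_k|\ln(t_k/t_k')|$ by a factor of at least two. Iterating it, we reach weights with
\begin{equation}\label{eq:fixed}
 e^{-\eta}\xi_k^{-\kappa}\le t_k\le e^{\eta}\xi_k^{-\kappa}\qquad\text{for all }k.
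\end{equation}
Under the extra hypotheses of the lemma, start from $t_k=\|\psi_k\|^{-2\kappa}$. Then $\theta I\preceq\Gamma\preceq\sqrt{N+1}\,I$, so the first step has length $O(J\log N)$, and $O(\log(2J\log_2 N))$ iterations suffice.

Fix these weights, and put
\[
 \Sigma=\sum_k\xi_k^{\,r/(2-r)}=\sum_k\xi_k^{\,r'/2},\qquad A=e^{\beta+\eta}\|\Psi\|_r .
\]

\textit{Case $\Sigma>A^r$.} Take $M=\Gamma^{-1}\Psi^T\diag(t)$, with weight $0$ on the zero rows. It is a contraction, since $MM^T=I-\theta^2\Gamma^{-2}$. By Eq.~\eqref{eq:fixed},
\[
 (\Psi M)_{kk}=t_k\xi_k\ge e^{-\eta}\xi_k^{1/(2-r)} .
\]
The matrix $(\Psi M)\circ W$ is triangular and has this same diagonal. By F2, $\|(\Psi M)\circ W\|_r\ge e^{-\eta}\Sigma^{1/r}>e^\beta\|\Psi\|_r$. This is (a).

\textit{Case $\Sigma\le A^r$.} Take $M=\theta^{1/2}\Gamma^{-1/2}$, which is a contraction because $\Gamma\succeq\theta I$. Using Eq.~\eqref{eq:fixed} and $1-2\kappa=r/(2-r)$, we find
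\[
 \tr\Gamma=\tr(\Gamma^{-1}\Gamma^2)=\theta^2\tr\Gamma^{-1}+\sum_kt_k^2\xi_k\le N\theta+e^{2\eta}\Sigma\le e^{3\eta}A^r .
\]
The rows of $\Psi M$ have squared norms $\theta\xi_k$, so $\row_{r'}(\Psi M)=\theta^{1/2}\Sigma^{1/r'}$. Applying F3 to $\theta^{1/2}\Psi=(\Psi M)\Gamma^{1/2}$ gives
\begin{equation}\label{eq:holder}
 \|\Psi M\|_{r'}\ge(\theta/\tr\Gamma)^{1/2}\,\|\Psi\|_r .
\end{equation}
Since $r/r'+r/2=1$, it follows that
\[
 e^{\Delta_{r'}(\Psi M)}\le\frac{\Sigma^{1/r'}(\tr\Gamma)^{1/2}}{\|\Psi\|_r}\le\frac{e^{3\eta/2}A}{\|\Psi\|_r}=e^{\beta+1/40}.
\]
Finally, $e^{r\beta}\le N$ gives $\tr\Gamma\le e^{4\eta}N\|\Psi\|_r^r$. Hence $\theta/\tr\Gamma\ge\eta e^{-4\eta}/N^2\ge(11N)^{-2}$, and Eq.~\eqref{eq:holder} completes (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Define exponents by $1/r_j=1+(J-j)/2$ for $j=0,\dots,J$, so that $r_J=1$. Start with the constant program $u=(1,0,\dots,0)$. Its table has one nonzero column, the unit vector $w$. Thus $\|\Psi\|_{r_0}=1$.

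We perform stages $j=0,\dots,J-1$. Let $\Delta^{(j)}$ be the value of $\Delta_{r_j}(\Psi)$ at the start of stage $j$. During the stage, apply Lemma~\ref{lem:dichotomy} repeatedly with $r=r_j$ and $\beta=\Delta^{(j)}/R$. In case (a), replace $u$ by $uM\Omega$ and continue. In case (b), replace $u$ by $uM$ and end the stage.

Each occurrence of (a) multiplies $\|\Psi\|_{r_j}$ by more than $e^\beta$ and does not increase $\row_{r_j}(\Psi)$. By F1, it occurs fewer than $R$ times. So each stage ends after adding less than $R$ to the depth, and
\[
 \Delta^{(j+1)}\le\frac{\Delta^{(j)}}R+\frac1{40},\qquad \|\Psi\|_{r_{j+1}}\ge(11N)^{-(j+1)} .
\]
In particular, the extra hypotheses of Lemma~\ref{lem:dichotomy} hold throughout. We have $\Delta^{(0)}\le(1+J/2)\ln N$ and $R^J\ge30^J\log_2N$. After the last stage, therefore,
\[
 \Delta_1(\Psi)\le\frac1{20}+\frac1{20},\qquad\|\Psi\|_1\ge(11N)^{-J}.
\]

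Choose an orthogonal $U$ such that $G=\Psi U$ is symmetric and positive semidefinite. Its rows $G_k$ have the same norms as those of $\Psi$, and $\tr G=\|\Psi\|_1$. Hence $\sum_k\|G_k\|\le e^{1/10}\tr G\le1.11\tr G$. So some index $k$ satisfies
\[
 1.2\,G_{kk}-\|G_k\|\ge0.09\,(\tr G)/N .
\]
Since $\|G_k\|\ge G_{kk}$, this implies
\[
 G_{kk}\ge0.45\,(\tr G)/N,\qquad\sum_{l\ne k}G_{kl}^2\le0.44\,G_{kk}^2 .
\]
Let $q(y)=u(y)Ue_k$. By the symmetry of $G$, we have $w_lq(x_l)=G_{lk}=G_{kl}$. Therefore
\[
 \frac1{\|f\|_1}\Bigl|\sum_lf(x_l)q(x_l)^2\Bigr|\ge G_{kk}^2-\sum_{l\ne k}G_{kl}^2\ge0.1\Bigl(\frac{\tr G}N\Bigr)^2\ge\frac1\Lambda .\qedhere
\]
\end{proof}

\subsection{From witnesses to interpolants}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
We collect functions $\phi_1,\phi_2,\dots$ with $\|\phi_j\|_{(2JR)}\le1$. Let $v_j\in[-1,1]^N$ be the restriction of $\phi_j$ to $\cX$, and put
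\[
 A_m=\frac1{2\Lambda^2}I+\sum_{j\le m}v_jv_j^T .
\]
Suppose that $A_m$ has an eigenvalue less than $\Lambda^{-2}$, with unit eigenvector $f$. Apply Proposition~\ref{prop:witness} to $f$, and let $\phi_{m+1}=q^2$. Then $|f^Tv_{m+1}|\ge1/\Lambda$, so
\[
 \frac{\det A_{m+1}}{\det A_m}=1+v_{m+1}^TA_m^{-1}v_{m+1}\ge1+\frac{(f^Tv_{m+1})^2}{f^TA_mf}>2 .
\]
On the other hand, $\det A_m\le(\tr A_m/N)^N$. Thus $2^m\le(1+2m\Lambda^2)^N$ at every step that is reached. This inequality fails at $m_0=\lceil5N\log_2\Lambda\rceil$, because $m_0\le\Lambda^2/2$ and $1+\Lambda^4<\Lambda^5$. So the process stops at some $m<m_0$.

The matrix $V$ with columns $v_1,\dots,v_m$ then satisfies $VV^T\succeq I/(2\Lambda^2)$. For $x\in\cX$, let $c=V^T(VV^T)^{-1}e_x$ and $q_x=\sum_jc_j\phi_j$. Since $Vc=e_x$, this function has the required values on $\cX$. Moreover,
\[
 \|q_x\|_{(2JR)}\le\|c\|_1\le\sqrt m\,\|c\|_2\le\sqrt{2m}\,\Lambda\le\Lambda^2=(11N)^{4J+4}.
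\]
Each $q_x$ is a combination of $O(JN\log N)$ squared programs with $N\times N$ matrices, which gives the time bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that sparse Pauli noise can be learned in polynomial time without a small total error rate, without locality, and without a model of the SPAM correlations. Given perfect single-qubit gates, it is enough that the error per qubit is at most $c_\alpha/\log^{1+\alpha}s$ for some fixed $\alpha>0$. This holds whether the error rates or their generator is sparse. With single-qubit control, the exponent of the logarithm in the SPAM condition cannot be reduced below $1$.

Several questions remain. The first is whether polynomial time extends to $g=c/\log s$. This would follow from a version of Theorem~\ref{thm:interp} with constant depth and polynomial cost.

The second concerns a sparse generator with a constant rate per qubit and no SPAM errors. Theorem~\ref{thm:threshold} gives no obstruction there, but our bound on the logarithmic series no longer applies.

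Finally, our constants and exponents are far from practical, and we have treated only exactly sparse models. It would be valuable to approach the nearly linear dependence on $s$ found in Ref.~\cite{HYF}, to allow a substantial tail of small rates, and to test the resulting estimators on hardware.

\begin{thebibliography}{99}
\bibitem{HYF} R.~Harper, W.~Yu, and S.~T. Flammia, Fast estimation of sparse quantum noise, PRX Quantum \textbf{2}, 010322 (2021), arXiv:2007.07901.
\bibitem{vdB} E.~van den Berg, Z.~K. Minev, A.~Kandala, and K.~Temme, Probabilistic error cancellation with sparse Pauli--Lindblad models on noisy quantum processors, Nat. Phys. \textbf{19}, 1116 (2023).
\bibitem{BKY} R.~Blume-Kohout and K.~Young, Estimating detector error models from syndrome data, arXiv:2504.14643.
\bibitem{FW} S.~T. Flammia and J.~J. Wallman, Efficient estimation of Pauli channels, ACM Trans. Quantum Comput. \textbf{1}, 3 (2020).
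\bibitem{RF} C.~Rouz\'e and D.~Stilck Fran\c{c}a, Efficient learning of the structure and parameters of local Pauli noise channels, arXiv:2307.02959.
\bibitem{CZJF} S.~Chen, Z.~Zhang, L.~Jiang, and S.~T. Flammia, Efficient self-consistent learning of gate set Pauli noise, arXiv:2410.03906.
\bibitem{Mobus} T.~M\"obus, T.~Bergamaschi, D.~Stilck Fran\c{c}a, and C.~Rouz\'e, Robust structure learning of $k$-local Lindbladians, arXiv:2606.23652.
\bibitem{Iva} P.~Ivashkov, N.~Romanov, W.~Gong, A.~Gu, H.-Y. Hu, and S.~F. Yelin, Ansatz-free learning of Lindbladian dynamics in situ, arXiv:2603.05492.
\bibitem{ZG} T.~Zhou and W.~Gong, Characterizing arbitrary Lindbladian dynamics with a few Pauli measurements, arXiv:2607.23044.
\bibitem{FST} S.~T. Flammia, S.~D. Sinha, and Y.~Tong, Gauge freedom and efficient algorithms for Lindbladian learning, arXiv:2609.35265.
\bibitem{XLC} Z.~Xu, G.~Liu, and S.~Chen, SPAM-robust learnability of quantum dynamics, arXiv:2611.05561.
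\bibitem{FO} S.~T. Flammia and R.~O'Donnell, Pauli error estimation via population recovery, Quantum \textbf{5}, 549 (2021).
\bibitem{OS} R.~O'Donnell and S.~Sharma, SPAM tolerance for Pauli error estimation, arXiv:2510.00230.
\bibitem{DRWY} Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff, Restriction access, in \textit{Proc. ITCS} (2012).
\bibitem{WY} A.~Wigderson and A.~Yehudayoff, Population recovery and partial identification, Mach. Learn. \textbf{102}, 29 (2016).
\bibitem{LZ} S.~Lovett and J.~Zhang, Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions, in \textit{Proc. STOC} (2015).
\bibitem{DST} A.~De, M.~Saks, and S.~Tang, Noisy population recovery in polynomial time, in \textit{Proc. FOCS} (2016), arXiv:1602.07616.
\bibitem{Schmidt} R.~O. Schmidt, Multiple emitter location and signal parameter estimation, IEEE Trans. Antennas Propag. \textbf{34}, 276 (1986).
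\bibitem{ABP} S.~Arunachalam, J.~Bri\"et, and C.~Palazuelos, Quantum query algorithms are completely bounded forms, SIAM J. Comput. \textbf{48}, 903 (2019).
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{KT} R.~Kulkarni and A.~Tal, On fractional block sensitivity, Chicago J. Theor. Comput. Sci. (2016).
\bibitem{TBG} K.~Temme, S.~Bravyi, and J.~M. Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. \textbf{119}, 180509 (2017).
\bibitem{Bhatia} R.~Bhatia, \textit{Matrix Analysis} (Springer, 1997).
\bibitem{CP} M.~B. Cohen and R.~Peng, $\ell_p$ row sampling by Lewis weights, in \textit{Proc. STOC} (2015).
\end{thebibliography}

\end{document}
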